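\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Multipole Compression without Points or Kernel\\ in Nearly Quadratic Arithmetic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent\begin{itemize}
\item
The Fast Multipole Method\footnote{We write FMM for this method, LRA for low-rank approximation, and HSS for hierarchically semiseparable.} multiplies a kernel matrix by a vector in nearly linear time. It needs the points behind the matrix, or a cluster tree built from them. We compute such a compression from the entries alone.
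\item
Let $M$ be a real $n\times n$ matrix, let $\theta$ be a tolerance, let $L$ be a large multiple of $\log(n\|M\|_F/\theta)$, and let $K\ge L^{15}$. Suppose that every principal submatrix of order $w>K$ has a balanced cut whose off-diagonal blocks together have at most $w/L^{15}$ singular values above $\theta$. Our randomized algorithm approximates $M$ within $n^{O(\log n)}\theta$ by a multilevel factorization with at most $4nK$ nonzeros. It uses $n^2KL^{O(1)}$ flops and is not told the cuts.
\item
In any fixed dimension this covers the matrices of asymptotically smooth kernels, under a mild bound on the amplitude of the kernel, for arbitrary points listed in arbitrary order. Given only such a matrix and $\epsilon$, we reach relative error $\epsilon$ with $n\log^{O(1)}(n/\epsilon)$ nonzeros by using $n^2\log^{O(1)}(n/\epsilon)$ flops.
\item
Every algorithm for our general class must read order of $n^2$ entries, so for polylogarithmic $K$ our cost is optimal up to polylogarithmic factors.
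\item
The results are asymptotic, have large constants, and assume exact arithmetic.
\end{itemize}
\end{abstract}

\section{Introduction}

\subsection{A multipole method that sees only the matrix}

Pan, Luan, Svadlenka, and Zhao \cite{PLSZ} call a matrix algorithm {\em fast} if its cost is linear in the number of entries and {\em superfast} if its cost is sublinear. In \cite[Section 9]{PLSZ} they apply superfast LRA to the FMM. They compute the generators of the low-rank blocks from matrix entries, so that no expansion of the kernel is needed.

One piece of outside knowledge remains in that scheme: somebody has to say {\em which blocks} have low rank. Permute the rows and columns at random and the scheme has nothing to start from, although a short representation still exists. Nor is it enough to find a good HSS partition. For points that fill a cube in $\mathbb R^3$, the HSS ranks typically grow like $n^{2/3}$ and the storage like $n^{4/3}$, whereas the FMM has nearly linear cost.

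We prove that this last piece of knowledge can be dropped at a polylogarithmic price, and that the compression then costs little more than reading the matrix. Our assumption on the input involves no geometry. Write $\rank_\theta(B)$ for the number of singular values of a matrix $B$ that exceed $\theta$.

\begin{definition}\label{dsep} {\rm [Separable Matrices.]}
A square matrix $M$ is $(K,\gamma,\theta)$-{\em separable} if every index set $W$ with $|W|>K$ has a subset $Y$ such that $|W|/3\le |Y|\le 2|W|/3$ and
$$\rank_\theta(M_{Y,W\setminus Y})+\rank_\theta(M_{W\setminus Y,Y})\le\gamma|W|.$$
\end{definition}

\begin{definition}\label{dml} {\rm [Multilevel Factorizations.]}
A {\em multilevel factorization} is an expression
\begin{equation}\label{eml}
\tilde M=D_0+U_1\big(D_1+U_2(\cdots(D_{q-1}+U_qD_qU_q^T)\cdots)U_2^T\big)U_1^T
\end{equation}
in which each square matrix $D_{j+1}$ has at most half the order of $D_j$. Its {\em size} is the total number of nonzero entries of the matrices $D_j$ and $U_j$.
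\end{definition}

A factorization of order $n$ and size $s$ can be multiplied by a vector in $O(n+s)$ flops, and so can its transpose.

\begin{theorem}\label{tmain} {\rm [Compression of Separable Matrices.]}
There are absolute constants $C_0$ and $C$ with the following property. Let $M\in\mathbb R^{n\times n}$, $n\ge2$, and $0<\theta\le\|M\|_F$. Let integers $L$, $K$, and $b$ satisfy
$$L\ge C_0\log_2(n\|M\|_F/\theta),\qquad K\ge L^{15},\qquad 2\le b\le n.$$
Suppose that $M$ is $(K,L^{-15},\theta)$-separable. A randomized algorithm, given $M,\theta,L,K,b$, computes with a probability at least $1-1/n$ a multilevel factorization $\tilde M$ of size at most $4nK$ such that
$$\|M-\tilde M\|\le n^{C\lceil\log_bn\rceil}\,\theta.$$
It uses $O(b\,n^2KL^C)$ flops of exact arithmetic.
\end{theorem}

The choice $b=2$ gives the bounds of the abstract. The choice $b=\lceil n^\delta\rceil$, for a fixed $\delta\in(0,1]$, costs an extra factor of $n^\delta$ and makes the error $n^{O(1)}\theta$.

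The FMM relies on the following property. Cubes are closed and parallel to the axes, and $3Q$ is the cube concentric with $Q$ and three times as wide.

\begin{definition}\label{dmp} {\rm [Multipole Matrices.]}
An $n\times n$ matrix $M$ is a $(d,r,\theta)$-{\em multipole matrix}, $r\ge 1$, if there are distinct points $x_1,\dots,x_n\in\mathbb R^d$ such that, for every cube $Q$ and the sets $I=\{i:x_i\in Q\}$ and $J=\{j:x_j\notin3Q\}$, both $\rank_\theta(M_{I,J})$ and $\rank_\theta(M_{J,I})$ are at most $r$.
\end{definition}

\begin{theorem}\label{tfmm} {\rm [FMM without Points.]}
There are an absolute constant $C'$ and a randomized algorithm whose only inputs are a nonzero $M\in\mathbb R^{n\times n}$, $n\ge 2$, and $\epsilon\in(0,1/2]$, such that the following holds. Write
$$\theta:=\epsilon\,n^{-C'\log_2n}\|M\|_F,\qquad\Lambda:=\log_2^2n+\log_2(1/\epsilon).$$
Let $M$ be a $(d,r,\theta)$-multipole matrix, $d\ge2$. Then with a probability at least $1-1/n$ the algorithm uses $O_d(n^2r\Lambda^{15d+C})$ flops of exact arithmetic and outputs a multilevel factorization of size $O_d(nr\Lambda^{15d})$ with $\|M-\tilde M\|_F\le\epsilon\|M\|_F$.
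\end{theorem}

For comparison, the FMM with known points has cost of order $nr$. For the customary kernels the small value of $\theta$ only adds logarithmic factors.

\begin{corollary}\label{cker} {\rm [Asymptotically Smooth Kernels.]}
Fix $d\ge2$, $c\ge1$, and $s\ge0$. Let a kernel $\kappa$ be smooth for $x\ne y$ and satisfy
$$|\partial_x^\alpha\kappa(x,y)|,\ |\partial_y^\alpha\kappa(x,y)|\le a\,\alpha!\,c^{|\alpha|}\|x-y\|^{-|\alpha|-s}\quad\text{for }|\alpha|\ge1.$$
Let $x_1,\dots,x_n\in\mathbb R^d$ have minimal distance $\Delta>0$. Let $M\neq O$ have off-diagonal entries $\kappa(x_i,x_j)$ and any diagonal, and assume that $a\Delta^{-s}\le n^c\|M\|_F$. Then Theorem \ref{tfmm} applies with $r=O(\Lambda^d)$. Hence the size is $n\log^{O(1)}(n/\epsilon)$ and the cost is $n^2\log^{O(1)}(n/\epsilon)$ flops.
\end{corollary}

Thus, in the terms of \cite{PLSZ}, the compression is fast up to polylogarithmic factors and every later multiplication is superfast. In Theorems \ref{tmain} and \ref{tfmm} the compression itself cannot be superfast (see Appendix \ref{ahard}).

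\begin{remark}\label{rlim} {\rm [Limitations.]}
Our flop counts use the fact that conjugate gradients solve a positive definite system of order $w$ in $w$ steps. This holds in exact arithmetic only, and we claim neither numerical stability nor a bound on bit complexity. The constants and the exponents of the logarithms are too large for practical use, and we report no numerical tests. We do not claim that separability is necessary for fast multiplication.
\end{remark}

\subsection{Related Works}

The FMM \cite{GR87}, its kernel-independent version \cite{YBZ04}, and the constructions of $\mathcal H^2$-matrices \cite{H15}, \cite{CCSX17} start from the points. The algebraic algorithms of \cite{PLSZ} and \cite{LLY11} and the recent near-optimality results of \cite{C+24}, \cite{A+25}, and \cite{Y26} concern a prescribed cluster tree.

The closest work in its goal is the geometry-oblivious FMM of Yu, Levitt, Reiz, and Biros \cite{YLRB17}. It treats a positive definite matrix as a Gram matrix and clusters the indices by the induced distance. It performs well empirically but is not guaranteed to find a compression whenever one exists. Our algorithm has such a guarantee for multipole matrices and requires neither symmetry nor definiteness.

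In graph theory, the search for a tree whose cuts have low rank is the rank-width problem; see \cite{OS06}, \cite{O17}, and \cite{KO26}. Those algorithms treat exact rank and take time exponential in it, while the ranks of our cuts may grow as a power of $n$. Anand, van den Brand, and McCarty \cite{ABM25} find fast multiplication for Boolean matrices of bounded VC dimension after nearly quadratic pre-processing. They exploit rows that agree in most of their entries, and a kernel matrix need not have such rows.

We know of no published algorithm, with any polynomial running time, that compresses all multipole matrices to nearly linear size from their entries alone.

\subsection{The techniques and their sources}

The proof has three steps.

(i) {\em Finding a cut.} Suppose that a trial cut has an off-diagonal block $B$ of large rank. The entries of $B$ may say little about a better cut, because a large term of low rank can mask the rest. We use instead the squared entries of $\eta B(B^TB+\eta^2I)^{-1}$ as edge weights. For some $\eta$ this graph is heavy, yet little of its weight crosses {\em any} cut of low rank. We feed such graphs to matrix multiplicative weights \cite{AK16}, in the manner of the cut--matching game \cite{KRV09}, and round by a random projection as in \cite{ARV09}.

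(ii) {\em From cuts to a factorization.} We cut recursively, and each side keeps a few indices of the other side to represent it. This is a matrix analogue of the divisions of planar graphs \cite{F87}. It yields small clusters whose interaction with all other indices has low rank. One step of skeletonization \cite{MR05} then leaves a principal submatrix of half the order. That submatrix is again separable, and we cluster it {\em afresh}. Fresh clusters avoid the growth of ranks in the HSS format; Ho and Ying \cite{HY16} use shifted geometric cells for the same purpose. We select indices by leverage scores, as in \cite{DMM08} and \cite[Section 7]{PLSZ}, in the ridge form of \cite{CMM17}, and estimate the scores as in \cite{SS11}.

(iii) {\em Nearly quadratic cost.} Steps (i) and (ii) access a matrix of order $m$ only through $mL^{O(1)}$ products with vectors. We make these products cheap by compressing the blocks of the matrix first.

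Our separator bound for multipole matrices adapts the concentric cubes of \cite{SW98}. See \cite{T98} for separators of the interaction graphs of the FMM.

\subsection{Organization of the paper}

Section \ref{saux} collects definitions and auxiliary results.

Section \ref{sint} covers interpolation of a matrix from a few of its rows.

In Section \ref{scut} we compute cuts of low numerical rank.

In Section \ref{srec} we turn the cuts into a factorization and prove Theorem \ref{tmain}.

In Section \ref{sfmm} we prove Theorem \ref{tfmm} and Corollary \ref{cker}.

Appendix \ref{aproofs} proves two auxiliary lemmas, and Appendix \ref{ahard} gives the lower bound.

\section{Matrix Computations: Definitions and Auxiliary Results}\label{saux}

\subsection{Basic definitions}

\begin{itemize}
\item $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, $\sigma_j(B)$ is the $j$th largest singular value, and $\preceq$ is the positive semidefinite order.
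\item $A_{I,J}$ is the submatrix with rows $I$ and columns $J$, and $B_Q$ is the submatrix with rows $Q$.
\item $N_{I,J}:=(A_{I,J}\,|\,(A_{J,I})^T)$ for the matrix $A$ of Assumption \ref{ass} below. Its rows are indexed by $I$.
\item For a vector $\omega$ of positive weights, $\Omega:=\diag(\omega)$ and $|\omega|:=\sum_i\omega_i$.
\item A {\em flop} is an exact arithmetic operation, a square root, a comparison, or a draw of a uniform or Gaussian variable.
\end{itemize}

\begin{assumption}\label{ass}
Until the end of Section \ref{sml}, the integers $n,L,K$ satisfy $L\ge C_0\log_2n$ and $L^{15}\le K<n$, and $\gamma:=L^{-15}$. The matrix $A$ has order $m\le n$, is $(K,\gamma,\theta)$-separable, and satisfies $\|A\|\le2^L\theta$. We can multiply $A$ and $A^T$ by a vector in $\tau\ge mK$ flops.
\end{assumption}

We choose $C_0$ so large that $L$ exceeds any given absolute multiple of $\ln n$. ``Whp'' means ``with failure probability at most $n^{O(1)}e^{-\beta L}$, conditionally on all earlier random choices'', where $\beta>0$ and the exponent of $n$ do not depend on $C_0$. The whole algorithm relies on $n^{O(1)}$ such events. For large $C_0$ they all hold with a probability at least $1-1/n$.

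\subsection{Auxiliary results}

We use the following standard facts.

\begin{lemma}\label{lstd}
(i) {\rm (Conjugate gradients \cite{HS52}.)} If a positive definite matrix of order $p$ can be multiplied by a vector in $O(\tau)$ flops, $\tau\ge p$, then a linear system with this matrix can be solved in $O(p\tau)$ flops.

(ii) {\rm (Gaussian sketches.)} Let $u$ be a fixed row vector and let $\Gamma$ be a standard Gaussian matrix with $L$ columns. Whp $\|u\Gamma\|^2/L$ is within a factor of $1\pm10^{-4}$ of $\|u\|^2$.

(iii) {\rm (Chernoff bounds; see \cite{T12}.)} A sum of independent variables with values in $[0,\mu/L]$ and total mean at most $\mu$ exceeds $2\mu$ with a probability at most $e^{-L/3}$. A sum of independent positive semidefinite $q\times q$ matrices, with norms at most $1/L$ and total mean $I$, is $\succeq I/2$ except with a probability at most $qe^{-L/8}$.
\end{lemma}

In claim (iii) nonrandom terms may be arbitrarily large, since we can split them into small ones.

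\begin{lemma}\label{lmw} {\rm (Matrix multiplicative weights; cf. \cite{AK16} and Appendix \ref{aproofs}.)}
Let $F_1,\dots,F_N$ be symmetric $w\times w$ matrices of norm at most 1. Write
\begin{equation}\label{emw}
E_t:=\exp\Big(-\gamma\sum_{s<t}F_s\Big),\qquad X_t:=wE_t/\tr E_t.
\end{equation}
Then for every $y\in\{\pm1\}^w$,
$$\sum_{t=1}^N\big(\tr(F_tX_t)-y^TF_ty\big)\le w\Big(\gamma N+\frac{\ln w}{\gamma}\Big).$$
\end{lemma}

\begin{lemma}\label{lspread} {\rm (Rounding by a random projection; cf. \cite{ARV09} and Appendix \ref{aproofs}.)}
Let $K<w\le n$ and let $\tilde v_1,\dots,\tilde v_w\in\mathbb R^L$ satisfy
$$\sum_i\|\tilde v_i\|^2=w,\qquad\sum_i\big|\|\tilde v_i\|^2-1\big|\le\frac w{100},\qquad\Big\|\sum_i\tilde v_i\Big\|^2\le\frac{w^2}4.$$
Whp we can compute in $O(w^2L^4)$ flops disjoint index sets $I$ and $J$, each of cardinality at least $w/500$, that omit at most $w/L^4$ indices and satisfy
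$$\|\tilde v_i-\tilde v_j\|^2\ge\frac1{24L^8\ln w}\quad\text{for all }i\in I,\ j\in J.$$
\end{lemma}

\section{Interpolation Directed by Leverage Scores}\label{sint}

We are going to multiply together order of $\log n$ interpolation matrices. The weights in the next lemma keep the norm of such a product polynomial in $n$.

\begin{lemma}\label{lint} {\rm [Weighted Interpolation.]}
Let $B$ be a $p\times q$ matrix, $p,q\le2m$, such that $B$ and $B^T$ can be multiplied by a vector in $O(\tau)$ flops. Let us be given positive weights $\omega$ on its rows and a number $e>0$, and let $\sigma_{k+1}(B)\le e$. Whp we can compute in $O(Lp\tau)$ flops a set $Q$ of at most $10L(k+1)$ rows and positive weights $\omega'$ on $Q$ such that, for some $p\times|Q|$ matrix $U$,
\begin{equation}\label{eint}
|\omega'|\le4|\omega|,\qquad U^T\Omega U\preceq\Omega',\qquad\|\Omega^{1/2}(B-UB_Q)\|\le e\sqrt{2p|\omega|}.
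\end{equation}
The matrix $U$ can be computed in $O(p\tau+p^3)$ additional flops.
\end{lemma}

\begin{proof}
Write $\hat B:=\Omega^{1/2}B$, $\lambda:=e\sqrt{p|\omega|}$, and $G_0:=\hat B^T\hat B+\lambda^2I$. The ridge leverage score $\ell_i$ is the $i$th diagonal entry of $\hat BG_0^{-1}\hat B^T$. Since $\sigma_{k+1}(\hat B)\le e\sqrt{|\omega|}$,
$$\sum_i\ell_i=\sum_j\frac{\sigma_j^2(\hat B)}{\sigma_j^2(\hat B)+\lambda^2}\le k+1.$$
The matrix $H:=(\hat B\hat B^T+\lambda^2I)^{-1}\hat B\,(\hat B^T\,|\,\lambda I)$ satisfies $HH^T=\hat BG_0^{-1}\hat B^T$, so the scores are its squared row norms. By claims (i) and (ii) of Lemma \ref{lstd}, whp we obtain estimates $\tilde\ell_i\in[\ell_i/2,2\ell_i]$ in $O(Lp\tau)$ flops.

Put each row $i$ into $Q$ independently with the probability
$$\pi_i:=\min\{1,\ 2L\tilde\ell_i+L\omega_i/|\omega|\}.$$
Write $T:=\diag(1/\pi_i)_{i\in Q}$, $\omega_i':=2\omega_i/\pi_i$, and $G:=\hat B_Q^TT\hat B_Q+\lambda^2I$. We have $\sum_i\pi_i\le5L(k+1)$. Whenever $\pi_i<1$, we also have $\omega_i/\pi_i\le|\omega|/L$ and $\ell_i/\pi_i\le1/L$. Apply claim (iii) of Lemma \ref{lstd} to $|Q|$, to $|\omega'|/2$, and to $G_0^{-1/2}GG_0^{-1/2}$. It shows that whp
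$$|Q|\le10L(k+1),\qquad|\omega'|\le4|\omega|,\qquad G\succeq G_0/2.$$

Let $\hat U:=\hat BG^{-1}\hat B_Q^TT^{1/2}$ and $\hat E:=\lambda^2\hat BG^{-1}$. Then
$$\hat B=\hat UT^{1/2}\hat B_Q+\hat E,\qquad\hat U\hat U^T+\hat E\hat E^T/\lambda^2=\hat BG^{-1}\hat B^T\preceq2I.$$
Hence $\|\hat U\|\le\sqrt2$ and $\|\hat E\|\le\sqrt2\lambda$, and so
$$U:=\Omega^{-1/2}\hat UT^{1/2}\diag(\sqrt{\omega_i})_{i\in Q}$$
satisfies (\ref{eint}). Finally,
$$\hat U=\hat B\hat B_Q^TT^{1/2}\big(T^{1/2}\hat B_Q\hat B_Q^TT^{1/2}+\lambda^2I\big)^{-1}.$$
This expression only involves the Gram matrix $\hat B\hat B^T$, which costs $O(p\tau)$ flops.
\end{proof}

\section{Computation of Cuts of Low Numerical Rank}\label{scut}

In this section we fix an index set $W$ of $A$ with $w:=|W|>K$. Let $Y\subset W$ be given by Definition \ref{dsep}, and let $y\in\{\pm1\}^W$ equal $1$ exactly on $Y$. The algorithm does not know $y$.

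\subsection{Regularized inverses respect the hidden cut}

For disjoint sets $I,J\subset W$, let $\mathcal R(I,J)$ be the list of the $2L$ matrices
\begin{equation}\label{eR}
R=\eta B(B^TB+\eta^2I)^{-1},\quad B\in\{A_{I,J},(A_{J,I})^T\},\quad\eta=2^jn\theta,\quad0\le j<L.
\end{equation}
Their rows are indexed by $I$ and their columns by $J$. Write $D(I,J):=\sum_{R\in\mathcal R(I,J)}\|R\|_F^2$.

\begin{lemma}\label{lres} {\rm [Properties of Regularized Inverses.]}

(i) $\|R\|\le1/2$ for every $R\in\mathcal R(I,J)$.

(ii) $\rank_{n\theta}(A_{I,J})+\rank_{n\theta}(A_{J,I})\le7D(I,J)$.

(iii) $\sum_{i\in I,j\in J}R_{ij}^2(y_i-y_j)^2\le3\gamma w$ for every $R\in\mathcal R(I,J)$.
\end{lemma}

\begin{proof}
A singular value $z\eta$ of $B$ gives the singular value $z/(1+z^2)\le1/2$ of $R$. This proves (i). Every singular value of $B$ above $n\theta$ lies in $(\eta,2\eta]$ for one of our values of $\eta$. It then contributes at least $(2/5)^2>1/7$ to $D(I,J)$. This proves (ii).

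For (iii), let $B'$ and $R'$ have the entries $y_iB_{ij}y_j$ and $y_iR_{ij}y_j$. Formula (\ref{eR}) maps $B'$ to $R'$, and the sum in (iii) equals $\|R-R'\|_F^2$.

The matrix $(B-B')/2$ consists of two blocks with disjoint rows and disjoint columns. Up to transposition they are submatrices of $A_{Y,W\setminus Y}$ and $A_{W\setminus Y,Y}$. Hence $\rank_{2\theta}(B-B')\le\gamma w$. Write
$$\Sigma:=\frac1\eta\begin{pmatrix}O&B\\-B^T&O\end{pmatrix},\qquad Z:=(I+\Sigma)^{-1},$$
and define $\Sigma'$ and $Z'$ from $B'$ in the same way. The matrices $\Sigma$ and $\Sigma'$ are skew-symmetric, so $\|Z\|,\|Z'\|\le1$. Therefore
$$Z'-Z=Z'(\Sigma-\Sigma')Z$$
has at most $2\gamma w$ singular values above $2\theta/\eta\le2/n$. The upper right block of $Z$ is $-R$. Thus $R-R'$ is a submatrix of $Z'-Z$ and has the same property. Moreover $\|R-R'\|\le1$ by (i). Consequently
$$\|R-R'\|_F^2\le2\gamma w+4w/n^2\le3\gamma w,$$
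because $n>L^{15}=1/\gamma$.
\end{proof}

The entries of $R$ are too expensive to compute. We only use $R$ through the following random operator. For $g\in\{\pm1\}^J$, define $\Phi:\mathbb R^W\to\mathbb R^I$ by
\begin{equation}\label{ephi}
\Phi u:=\diag(Rg)\,u_I-R\diag(g)\,u_J.
\end{equation}
Its $i$th coordinate is $\sum_jR_{ij}g_j(u_i-u_j)$. So for uniformly random $g$,
\begin{equation}\label{eexp}
\mathbb E\|\Phi u\|^2=\sum_{i,j}R_{ij}^2(u_i-u_j)^2.
\end{equation}
Furthermore $\|\Phi\|\le\|Rg\|_\infty+1/2\le\sqrt w$. The rows of $R$ have norms at most $1/2$, so Hoeffding's inequality gives
\begin{equation}\label{ehoef}
{\rm Probability}\{\|Rg\|_\infty>\sqrt L/2\}\le2we^{-L/2}.
\end{equation}

\subsection{The search for a cut}

\begin{algorithm}\label{acut} {\rm [A Cut of Low Numerical Rank.]}
\begin{description}
\item[{\sc Input:}] The matrix $A$ and the set $W$.
\item[{\sc Output:}] A partition $W=W_1\cup W_2$.
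\item[{\sc Computations:}] A {\em run} consists of the following rounds $t=1,\dots,L^{31}$. Start a new run if the current one ends with no output.
\begin{enumerate}
\item Define $X_t$ by (\ref{emw}), and let $v_i$, $i\in W$, be the rows of $X_t^{1/2}$. Without forming them, compute vectors $\tilde v_i\in\mathbb R^L$ with $\sum_i\|\tilde v_i\|^2=w$ that reproduce all the values $\|v_i\|^2$, $\|v_i-v_j\|^2$, and $\|\sum_iv_i\|^2$ within factors of $1\pm10^{-3}$.
\item If $\sum_i|\|\tilde v_i\|^2-1|>w/100$, end the round with $F_t:=\diag(\sign(\|\tilde v_i\|^2-1))$.
\item Otherwise, if $\|\sum_i\tilde v_i\|^2>w^2/4$, end the round with $F_t:={\bf1}{\bf1}^T/w$.
\item Otherwise compute the sets $I$ and $J$ of Lemma \ref{lspread} and estimate $D(I,J)$ within a factor of 2. If the estimate is at most $w/L^4$, output $W_1:=I$ and $W_2:=W\setminus I$ and stop.
\item Otherwise choose $R\in\mathcal R(I,J)$ and $g\in\{\pm1\}^J$ uniformly at random. End the round with $F_t:=\Phi^T\Phi/L$ if $\|Rg\|_\infty\le\sqrt L/2$, and with $F_t:=O$ if not.
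\end{enumerate}
\end{description}
\end{algorithm}

\begin{theorem}\label{tcut} {\rm [Correctness and Cost of Algorithm \ref{acut}.]}
Whp Algorithm \ref{acut} uses $w\tau L^{O(1)}$ flops and outputs sets such that $|W_1|,|W_2|\ge w/500$ and
$$\rank_{n\theta}(A_{W_1,W_2})+\rank_{n\theta}(A_{W_2,W_1})\le16w/L^4.$$
\end{theorem}

\begin{proof}
{\em Cost of a run.} Every $F_t$ is symmetric and has norm at most 1. We store it as an operator. By claim (i) of Lemma \ref{lstd}, we can multiply $R$, $R^T$, and hence $F_t$ by a vector in $O(w\tau)$ flops.

The matrix $\frac\gamma2\sum_{s<t}F_s$ has norm at most $L^{16}$. So a Taylor polynomial of degree $O(L^{16})$ in this matrix approximates every eigenvalue of $E_t^{1/2}$ with a relative error at most $10^{-5}$. Multiply this polynomial by a Gaussian matrix with $L$ columns and scale the product to Frobenius norm $\sqrt w$. By claim (ii) of Lemma \ref{lstd}, whp its rows are the vectors required at stage 1. The same claim gives the estimate of stage 4. Thus a run costs $w\tau L^{O(1)}$ flops.

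{\em Quality of the output.} At the output whp $D(I,J)\le2w/L^4$. The at most $w/L^4$ omitted indices increase the numerical rank of either block by at most their number. Claim (ii) of Lemma \ref{lres} now gives the bound $14w/L^4+2w/L^4$.

{\em Progress in a round.} Suppose that the estimates of stages 1 and 4 in round $t$ are accurate and that the round does not produce an output. We claim that the {\em gain} $\tr(F_tX_t)-y^TF_ty$ is at least $2\gamma w$, in expectation over $R$ and $g$ in the case of stage 5.

At stage 2 the gain is
$$\sum_i\sign(\|\tilde v_i\|^2-1)(\|v_i\|^2-1)\ge w/100-w/1000.$$
At stage 3 it is at least $w/5-w/9$, because $|{\bf1}^Ty|\le w/3$.

At stage 5 we have $D(I,J)\ge w/(2L^4)$ and $\|v_i-v_j\|^2\ge1/(48L^8\ln w)$ for all $i\in I$ and $j\in J$. Apply (\ref{eexp}) to the columns of $X_t^{1/2}$ and average over the $2L$ choices of $R$. We obtain
$$\frac1L\,\mathbb E\tr(\Phi^T\Phi X_t)\ge\frac1L\cdot\frac{D(I,J)}{2L}\cdot\frac1{48L^8\ln w}\ge\frac w{192L^{14}\ln w}\ge4\gamma w.$$
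By (\ref{ehoef}), the option $F_t=O$ lowers this expectation by at most $2w^3e^{-L/2}\le\gamma w$. On the other hand, (\ref{eexp}) and claim (iii) of Lemma \ref{lres} give $\mathbb E\,y^TF_ty\le3\gamma w/L\le\gamma w$. This proves the claim.

{\em Termination.} For the analysis, interrupt a run as soon as an estimate is inaccurate or Lemma \ref{lspread} fails. Let $N\le L^{31}$ be the number of matrices $F_t$ that the run defines. Whether $F_t$ will be defined is decided before $R$ and $g$ are drawn in round $t$. So the expected total gain is at least $2\gamma w\,\mathbb EN$. Lemma \ref{lmw} now gives
$$2\gamma\,\mathbb EN\le\gamma\,\mathbb EN+(\ln w)/\gamma,\quad\text{that is,}\quad\mathbb EN\le L^{30}\ln w\le L^{31}/2.$$
Thus a run exhausts its rounds with a probability at most $1/2$. Whp none of the first $L$ runs is interrupted and one of them produces an output.
\end{proof}

\section{From Cuts to a Multilevel Factorization}\label{srec}

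\subsection{Small clusters with interactions of low rank}

Plain recursive bisection is not sufficient. A block of rank $w/L^4$ at the top can have full rank on the rows of each small cluster at the bottom. We therefore let each side of a cut keep a few {\em guests} from the other side. The later cuts must divide the guests as well.

\begin{algorithm}\label{aclus} {\rm [Clustering.]}
\begin{description}
\item[{\sc Input:}] The matrix $A$ and an index set $S$ with $|S|>K$.
\item[{\sc Output:}] A partition of $S$ into clusters.
\item[{\sc Initialization:}] A {\em node} $(W,X,\omega)$ consists of sets $X\subseteq W\subseteq S$ and positive weights on $W$. Its {\em guests} are the elements of $W\setminus X$. The root is $(S,S,{\bf1})$.
\item[{\sc Computations:}] Process every node with $|W|>K$ as follows.
\begin{enumerate}
\item Compute $W=W_1\cup W_2$ by Algorithm \ref{acut}.
\item Apply Lemma \ref{lint} to $N_{W_2,W_1}$, with the weights $\omega$ restricted to $W_2$ and with $e=2n\theta$. Obtain $Q_2\subseteq W_2$ and $\omega'$.
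\item Create a child with the sets $W_1\cup Q_2$ and $X\cap W_1$. Its weights are $\omega$ on $W_1$ and $\omega'$ on $Q_2$.
\item Create the second child in the same way, with the subscripts 1 and 2 exchanged.
\end{enumerate}
Output the nonempty sets $X$ of the leaves.
\end{description}
\end{algorithm}

\begin{theorem}\label{tclus} {\rm [Correctness and Cost of Algorithm \ref{aclus}.]}
There is an absolute constant $C_1$ such that whp Algorithm \ref{aclus} uses $|S|\tau L^{O(1)}$ flops and partitions $S$ into clusters $X$ of cardinality at most $K$ that satisfy
$$\sigma_{k_X+1}(N_{X,S\setminus X})\le n^{C_1}\theta\quad\text{for some }k_X\ge0\text{ with }\sum_X(k_X+1)\le\frac{|S|}{20L}.$$
\end{theorem}

\begin{proof}
{\em The number of guests.} The sets $X$ of two children partition that of their parent, so the output is a partition of $S$. By Theorem \ref{tcut}, stage 2 applies Lemma \ref{lint} with some $k\le16w/L^4$, where $w=|W|>L^{15}$. Hence $|Q_1|,|Q_2|\le170w/L^3$. Each child therefore has between $w/500$ and $0.999w$ indices. The depth $h$ of the tree is at most $1000\ln n+1\le L$.

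Two children together have at most $(1+340/L^3)w$ indices. So the nodes of one depth, and likewise the leaves, have at most
$$(1+340/L^3)^L|S|\le(1+680/L^2)|S|$$
indices in total. This proves the cost bound. It also shows that the leaves have at most $680|S|/L^2$ guests in total. Each leaf has more than $K/500$ indices, so there are at most $1000|S|/K$ leaves. Let $k_X$ be twice the number of guests of the leaf of $X$. Then
$$\sum_X(k_X+1)\le1360|S|/L^2+1000|S|/K\le|S|/(20L).$$

{\em The guests represent all outside indices.} At depth $j$ we have $|\omega|\le4^jn$. We claim that every node of depth $j$ has an $|S|\times|W|$ matrix $P$ such that

(a) $P^TP\preceq\Omega$;

(b) for $x\in X$, the column of $P$ indexed by $x$ is the $x$th coordinate vector;

(c) $\|N_{S,X}-PN_{W,X}\|\le j\delta$, where $\delta:=2n\theta\sqrt{2n\cdot4^hn}$.

At the root take $P=I$. For the child with $W'=W_1\cup Q_2$ and $X'=X\cap W_1$, take $P':=PT$. Here $T:=\diag(I_{W_1},U)$, and $U$ is the matrix of Lemma \ref{lint} at stage 2; the algorithm need not compute it. Property (a) follows from (\ref{eint}). Property (b) holds because the columns indexed by $W_1$ do not change. For (c), write
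$$N_{S,X'}-P'N_{W',X'}=(N_{S,X'}-PN_{W,X'})+P(N_{W,X'}-TN_{W',X'}).$$
The first term has norm at most $j\delta$. In the second term, the matrix in parentheses vanishes in the rows $W_1$. Since $X'\subseteq W_1$, property (a) and (\ref{eint}) bound the norm of this term by
$$\|\diag(\sqrt{\omega_i})_{i\in W_2}(N_{W_2,W_1}-UN_{Q_2,W_1})\|\le\delta.$$
This proves the claim.

At a leaf, property (b) shows that the rows $S\setminus X$ of $PN_{W,X}$ are combinations of the $k_X/2$ rows of $N_{W,X}$ indexed by the guests. By (c), each of $A_{S\setminus X,X}$ and $A_{X,S\setminus X}$ is within $h\delta$ of a matrix of rank at most $k_X/2$. Hence $\sigma_{k_X+1}(N_{X,S\setminus X})\le2h\delta\le n^{C_1}\theta$.
\end{proof}

\subsection{Compression from products with vectors}\label{sml}

\begin{algorithm}\label{arec} {\rm [Multilevel Compression.]}
\begin{description}
\item[{\sc Input:}] The matrix $A$ of Assumption \ref{ass}.
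\item[{\sc Output:}] The factors of a multilevel factorization $\tilde A$.
\item[{\sc Initialization:}] Let $S_0$ be the set of all indices of $A$, $\omega^{(0)}:={\bf1}$, and $j:=0$.
\item[{\sc Computations:}] While $|S_j|>K$, do the following.
\begin{enumerate}
\item Partition $S_j$ into clusters by Algorithm \ref{aclus}.
\item For each cluster $X$, apply Lemma \ref{lint} to $N_{X,S_j\setminus X}$, with the weights $\omega^{(j)}$ restricted to $X$ and with $e=n^{C_1}\theta$. Obtain $Q_X\subseteq X$, $U_X$, and new weights on $Q_X$.
\item Let $S_{j+1}:=\bigcup_XQ_X$ and $U_{j+1}:=\diag(U_X)_X$. Collect the new weights in $\omega^{(j+1)}$.
\item Let $D_j:=\diag(A_{X,X}-U_XA_{Q_X,Q_X}U_X^T)_X$ and increase $j$ by 1.
\end{enumerate}
At the end let $q:=j$ and $D_q:=A_{S_q,S_q}$.
\end{description}
\end{algorithm}

\begin{theorem}\label{trec} {\rm [Correctness and Cost of Algorithm \ref{arec}.]}
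Under Assumption \ref{ass}, whp Algorithm \ref{arec} uses $m\tau L^{O(1)}$ flops and outputs a factorization of size at most $4mK$ such that $\|A-\tilde A\|\le n^{C_2}\theta$. Here $C_2$ is an absolute constant.
\end{theorem}

\begin{proof}
Lemma \ref{lint} and Theorem \ref{tclus} give $|S_{j+1}|\le10L\sum_X(k_X+1)\le|S_j|/2$. Each of $D_j$ and $U_{j+1}$ has at most $K$ nonzeros per row, so the size is at most $2K\sum_j|S_j|\le4mK$.

Stages 2 and 4 cost $O(L|X|\tau+|X|^3)$ flops per cluster, and $|X|^2\le mK\le\tau$. Together with Theorem \ref{tclus}, this proves the cost bound.

To bound the error, write $P_j:=U_1\cdots U_j$, $P_0:=I$, and
$$\mathcal E_j:=A_{S_j,S_j}-D_j-U_{j+1}A_{S_{j+1},S_{j+1}}U_{j+1}^T.$$
Then $A-\tilde A=\sum_{j<q}P_j\mathcal E_jP_j^T$. Fix $j<q$ and let $\omega:=\omega^{(j)}$. By (\ref{eint}) and induction, $P_j^TP_j\preceq\Omega$ and $|\omega|\le4^jm\le n^3$. So it is sufficient to bound $\|\Omega^{1/2}\mathcal E_j\Omega^{1/2}\|$.

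The diagonal blocks of $\mathcal E_j$ vanish. Its block for two clusters $X\ne X'$ is
$$(A_{X,X'}-U_XA_{Q_X,X'})+U_X(A_{Q_X,X'}-A_{Q_X,Q_{X'}}U_{X'}^T).$$
The first expression in parentheses is a submatrix of the interpolation error for $X$. The transpose of the second one is a submatrix of the interpolation error for $X'$. Let $\Omega_X$ be the block of $\Omega$ for $X$. We have $\|\Omega_{X'}^{1/2}\|\le|\omega|^{1/2}$ and $\|\Omega_X^{1/2}U_X\|\le2|\omega|^{1/2}$. Hence (\ref{eint}) bounds the norm of the weighted block by $3|\omega|^{1/2}\cdot n^{C_1}\theta\sqrt{2K|\omega|}$. Sum over at most $n^2$ blocks and at most $n$ levels.
\end{proof}

\subsection{Compression from entries: proof of Theorem \ref{tmain}}

We may assume that $n>K$, since otherwise $\tilde M=D_0=M$ will do. Applied directly to $M$, Theorem \ref{trec} would give cubic cost. We apply it instead to a sum of blocks that have already been compressed.

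Split $\{1,\dots,n\}$ into $b$ intervals as evenly as possible, split these again, and so on, discarding empty intervals. The intervals of one depth have lengths within a factor of 2 of each other. At depth $h:=\lceil\log_bn\rceil$ they are singletons.

For two intervals $I$ and $J$ of the same depth, let $M[I,J]$ be the square matrix indexed by $I\cup J$ that agrees with $M$ on $I\times J$ and vanishes elsewhere. Each of its blocks arises from the same block of $M$ when we replace some rows and columns by zeros. Therefore $M[I,J]$ is $(K,L^{-15},\theta)$-separable.

For $i=h,h-1,\dots,0$ and all pairs of intervals of depth $i$, we compute a factorization of size at most $4K|I\cup J|$ that approximates $M[I,J]$ within a bound $e_i$. At depth $h$ we store the single entry, and $e_h=0$.

For $i<h$, let $A$ be the sum of the at most $b^2$ factorizations computed for the pairs of children of $I$ and $J$, padded with zeros. Then $\|A-M[I,J]\|\le n^2e_{i+1}$. Hence $A$ is $(K,L^{-15},\theta_i)$-separable for $\theta_i:=\theta+n^2e_{i+1}$, and $\|A\|\le\|M\|_F+\theta_i\le2^L\theta_i$. We can multiply $A$ and $A^T$ by a vector in $\tau=O(bK(|I|+|J|))$ flops. Thus Assumption \ref{ass} holds with $\theta_i$ in place of $\theta$. Theorem \ref{trec} gives the required factorization, with
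$$e_i:=n^2e_{i+1}+n^{C_2}\theta_i.$$
It follows that $e_i+\theta\le n^{C_2+3}(e_{i+1}+\theta)$, and so $e_0\le n^{(C_2+3)h}\theta$.

A pair of intervals costs $b(|I|+|J|)^2KL^{O(1)}$ flops. The sum of $(|I|+|J|)^2$ over the pairs of one depth is $O(n^2)$, and there are $h\le L$ depths. At depth 0 we have $M[I,J]=M$. This proves Theorem \ref{tmain}. \qed

\section{An Application -- Multipole Method without Points}\label{sfmm}

\subsection{Multipole matrices are separable}

The points appear only in the analysis.

\begin{lemma}\label{lgeo} {\rm [Cuts of Multipole Matrices.]}
Let $M$ be an $n\times n$ $(d,r,\theta)$-multipole matrix, $d\ge2$. Every index set $W$ of cardinality $w\ge\max\{r,6\cdot2^d\}$ has a subset $Y$ such that $w/3\le|Y|\le2w/3$ and
$$\rank_{\sqrt n\theta}(M_{Y,W\setminus Y})+\rank_{\sqrt n\theta}(M_{W\setminus Y,Y})\le C_d\,r^{1/d}w^{1-1/d},$$
where $C_d$ only depends on $d$.
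\end{lemma}

\begin{proof}
Write $p:=\lfloor w/(3\cdot2^d)\rfloor\ge2$ and $l:=\lceil(w/r)^{1/d}\rceil$. We remove pieces from $W$ until at least $w/3$ points have been removed.

To find a piece, take a smallest cube $Q_0$ that contains at least $p$ of the remaining points, and let $u>0$ be its side. Let $Q_j$, $1\le j\le l$, be the concentric cube of side $u(1+j/(2l))$. The cube $Q_l$ is a union of $2^d$ cubes of side $3u/4$, so it contains fewer than $2^dp\le w/3$ remaining points. Choose $j$ such that $Q_j\setminus Q_{j-1}$ contains at most $w/l$ of them. The piece consists of all remaining points in $Q_j$. It has between $p$ and $w/3$ points. Hence there are $O_d(1)$ pieces, and their union $Y$ has the required cardinality. The points of $W\setminus Y$ lie outside all the chosen cubes $Q_j$.

Consider one piece, and measure distances in the maximum norm. Every point of $Q_{j-1}$ is at distance at least $u/(4l)$ from the boundary of $Q_j$. For $z=2^iu/(4l)$, $i\ge0$, consider the points of $Q_{j-1}$ whose distance from that boundary lies in $[z,2z)$. They meet $O_d((u/z)^{d-1})$ cubes $Q$ of a grid of mesh $z/4$, and each of these cubes satisfies $3Q\subset Q_j$. Since $d\ge2$, the sum over $i$ gives $O_d(l^{d-1})$ cubes that cover $Q_{j-1}$.

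Thus the rows of $M_{Y,W\setminus Y}$ consist of $O_d(w/l)$ rows from the shells and $O_d(l^{d-1})$ groups of rows from such cubes. Each group is within $\theta$ of a matrix of rank at most $r$, and at most $n$ groups are nonempty. Hence
$$\rank_{\sqrt n\theta}(M_{Y,W\setminus Y})=O_d(w/l+rl^{d-1})=O_d(r^{1/d}w^{1-1/d}).$$
The same argument applies to the columns of $M_{W\setminus Y,Y}$.
\end{proof}

\subsection{Proofs of Theorem \ref{tfmm} and Corollary \ref{cker}}

{\bf Proof of Theorem \ref{tfmm}.} Let $\theta_1:=\sqrt n\,\theta$ and $L:=\lceil C_0\log_2(n\|M\|_F/\theta_1)\rceil=O(\Lambda)$. By Lemma \ref{lgeo}, $M$ is $(K,L^{-15},\theta_1)$-separable for all $K\ge K^*$, where $K^*=O_d(rL^{15d})$.

Apply the algorithm of Theorem \ref{tmain} with $b=2$ and $K=L^{15},2L^{15},4L^{15},\dots$. Abort an attempt if it exceeds the flop bound or the size bound of that theorem. After each completed attempt, form $\tilde M$ in $O(n^2K)$ flops, and stop if $\|M-\tilde M\|_F\le\epsilon\|M\|_F$.

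With a probability at least $1-1/n$, the first attempt with $K\ge K^*$ gives
$$\|M-\tilde M\|_F\le\sqrt n\;n^{C\lceil\log_2n\rceil}\theta_1.$$
This is at most $\epsilon\|M\|_F$ for $C':=2C+1$. The costs of the attempts form a geometric series. \qed

\medskip

{\bf Proof of Corollary \ref{cker}.} Let $Q$ be a cube of side $u$. If it contains at most one point, then both blocks of Definition \ref{dmp} have rank at most 1. Otherwise $u\ge\Delta/\sqrt d$. Split $Q$ into $\nu^d$ equal subcubes, $\nu:=\lceil cd\rceil$. For $y\notin3Q$, replace $\kappa(\cdot,y)$ on each subcube by its Taylor polynomial of degree $p-1$ at the center. This approximates $M_{I,J}$ by a matrix of rank at most $(\nu p)^d$.

The distance from $y$ to $Q$ is at least $u$, and there are at most $d^p$ multi-indices of order $p$. So the error in each entry is at most
$$d^p\,a\,c^pu^{-p-s}\Big(\frac u{2\nu}\Big)^p\le a\,u^{-s}2^{-p}\le d^{s/2}n^c\|M\|_F\,2^{-p}.$$
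The spectral norm of the error is at most $n$ times larger. It is therefore at most $\theta$ for some $p=O(\Lambda)$. Expansion in the second variable handles $M_{J,I}$. \qed

\begin{remark} {\rm [HSS Matrices with an Unknown Tree.]}
Theorem \ref{tmain} also covers the inputs of \cite[Section 9]{PLSZ} when their partition is not given. Suppose that, for some binary tree with single indices at the leaves, the blocks $M_{X,X^c}$ and $M_{X^c,X}$ have at most $r$ singular values above $\theta$ for every cluster $X$. Descending always to the child with more elements of $W$, we reach a cluster that contains between one third and two thirds of $W$. Hence $M$ is $(K,L^{-15},\theta)$-separable for $K=2rL^{15}$.
\end{remark}

\bigskip

{\bf \Large Appendix}
\appendix

\section{Proofs of Two Auxiliary Lemmas}\label{aproofs}

{\bf Proof of Lemma \ref{lmw}.} Combine the Golden--Thompson inequality $\tr e^{P+Q}\le\tr(e^Pe^Q)$ with the bound $e^{-z}\le1-z+z^2$ for $|z|\le1$. We obtain
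$$\tr E_{t+1}\le\tr(E_te^{-\gamma F_t})\le(\tr E_t)\exp\big(-\gamma\tr(F_tX_t)/w+\gamma^2\big).$$
Furthermore $\tr E_1=w$ and $\tr E_{N+1}\ge\exp(-\gamma\sum_ty^TF_ty/w)$, because $y/\sqrt w$ is a unit vector. Take logarithms. \qed

\medskip

{\bf Proof of Lemma \ref{lspread}.} Summing over ordered pairs, we have
$$\sum_{i,j}\|\tilde v_i-\tilde v_j\|^2=2w^2-2\Big\|\sum_i\tilde v_i\Big\|^2\ge1.5w^2.$$
At most $w/100$ indices have $\|\tilde v_i\|^2>2$, and their squared norms sum to at most $w/50$. The pairs that contain such an index contribute at most $4(w^2/50+w^2/100)=0.12w^2$. Every other pair contributes at most 8. Hence at least $0.38w^2/7>w^2/20$ pairs are at distance at least 1.

Let $z_i:=\tilde v_ig$ for a standard Gaussian column vector $g$. Each of these pairs has $|z_i-z_j|\ge1/2$ with a probability above $0.6$. So with a probability at least $1/2$ this holds for a fifth of them, that is, for at least $w^2/100$ pairs.

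Let $z_-$ and $z_+$ be the $\lceil w/500\rceil$th smallest and the $\lceil w/500\rceil$th largest of the values $z_i$. Fewer than $w^2/125$ pairs contain a value outside $[z_-,z_+]$. In the above event we therefore have $z_+-z_-\ge1/2$. Moreover, the Gaussian tail bound shows that, except with a probability at most $1/w$,
$$(z_i-z_j)^2\le6\ln w\cdot\|\tilde v_i-\tilde v_j\|^2\quad\text{for all }i,j.$$
We can check both conditions, and together they hold with a probability at least $1/4$. So whp one of $L$ trials satisfies them.

Divide $(z_-,z_+)$ into $L^4$ open intervals of equal length. One of them contains at most $w/L^4$ of the values $z_i$. Let $I$ and $J$ consist of the indices to its left and to its right. Each has at least $w/500$ elements, and $z_j-z_i\ge1/(2L^4)$ for $i\in I$ and $j\in J$. The last displayed inequality gives the claimed distance. \qed

\section{Hard Inputs for Superfast Compression}\label{ahard}

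Following \cite[Appendix E]{PLSZ}, consider the $n^2$ matrices with a single entry 1 and all other entries 0. They have rank 1. So they are $(d,1,\theta)$-multipole matrices, and they are $(K,L^{-15},\theta)$-separable for all $K\ge L^{15}$.

Choose one of them uniformly at random. Fix the random choices of an algorithm that reads at most $n^2/10$ entries. With a probability at least $9/10$ it sees only zeros and outputs one fixed matrix. That matrix is at distance less than $1/2$ from at most one of our inputs. Thus the algorithm has error below $1/2$ with a probability at most $1/10+1/n^2$, and the factor $n^2$ in the cost bounds of Theorems \ref{tmain} and \ref{tfmm} cannot be lowered.

\begin{thebibliography}{YLRB17}

\bibitem[A+25]{A+25} N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco, D. Persson, Quasi-optimal hierarchically semi-separable matrix approximation, arXiv:2505.16937, 2025.

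\bibitem[ABM25]{ABM25} E. Anand, J. van den Brand, R. McCarty, The structural complexity of matrix-vector multiplication, arXiv:2502.21240, 2025.

\bibitem[AK16]{AK16} S. Arora, S. Kale, A combinatorial, primal-dual approach to semidefinite programs, {\em J. ACM}, 63(2), 2016.

\bibitem[ARV09]{ARV09} S. Arora, S. Rao, U. Vazirani, Expander flows, geometric embeddings and graph partitioning, {\em J. ACM}, 56(2), 2009.

\bibitem[C+24]{C+24} T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco, D. Persson, Near-optimal hierarchical matrix approximation from matrix-vector products, arXiv:2407.04686, 2024.

\bibitem[CCSX17]{CCSX17} D. Cai, E. Chow, Y. Saad, Y. Xi, SMASH: Structured matrix approximation by separation and hierarchy, arXiv:1705.05443, 2017.

\bibitem[CMM17]{CMM17} M. B. Cohen, C. Musco, C. Musco, Input sparsity time low-rank approximation via ridge leverage score sampling, {\em Proc. SODA}, 2017.

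\bibitem[DMM08]{DMM08} P. Drineas, M. W. Mahoney, S. Muthukrishnan, Relative-error CUR matrix decompositions, {\em SIAM J. Matrix Anal. Appl.}, 30(2), 2008.

\bibitem[F87]{F87} G. N. Frederickson, Fast algorithms for shortest paths in planar graphs, with applications, {\em SIAM J. Comput.}, 16(6), 1987.

\bibitem[GR87]{GR87} L. Greengard, V. Rokhlin, A fast algorithm for particle simulations, {\em J. Comput. Phys.}, 73, 1987.

\bibitem[H15]{H15} W. Hackbusch, {\em Hierarchical Matrices: Algorithms and Analysis}, Springer, 2015.

\bibitem[HS52]{HS52} M. R. Hestenes, E. Stiefel, Methods of conjugate gradients for solving linear systems, {\em J. Res. Nat. Bur. Standards}, 49, 1952.

\bibitem[HY16]{HY16} K. L. Ho, L. Ying, Hierarchical interpolative factorization for elliptic operators: integral equations, {\em Comm. Pure Appl. Math.}, 69, 2016.

\bibitem[KO26]{KO26} T. Korhonen, S. Oum, Branch-width of connectivity functions is fixed-parameter tractable, arXiv:2601.04756, 2026.

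\bibitem[KRV09]{KRV09} R. Khandekar, S. Rao, U. Vazirani, Graph partitioning using single commodity flows, {\em J. ACM}, 56(4), 2009.

\bibitem[LLY11]{LLY11} L. Lin, J. Lu, L. Ying, Fast construction of hierarchical matrix representation from matrix-vector multiplication, {\em J. Comput. Phys.}, 230, 2011.

\bibitem[MR05]{MR05} P.-G. Martinsson, V. Rokhlin, A fast direct solver for boundary integral equations in two dimensions, {\em J. Comput. Phys.}, 205, 2005.

\bibitem[O17]{O17} S. Oum, Rank-width: algorithmic and structural results, {\em Discrete Appl. Math.}, 231, 2017; arXiv:1601.03800.

\bibitem[OS06]{OS06} S. Oum, P. Seymour, Approximating clique-width and branch-width, {\em J. Combin. Theory Ser. B}, 96, 2006.

\bibitem[PLSZ]{PLSZ} V. Y. Pan, Q. Luan, J. Svadlenka, L. Zhao, Superfast low-rank approximation and least squares regression, arXiv:1611.01391.

\bibitem[SS11]{SS11} D. A. Spielman, N. Srivastava, Graph sparsification by effective resistances, {\em SIAM J. Comput.}, 40(6), 2011.

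\bibitem[SW98]{SW98} W. D. Smith, N. C. Wormald, Geometric separator theorems and applications, {\em Proc. FOCS}, 1998.

\bibitem[T98]{T98} S.-H. Teng, Provably good partitioning and load balancing algorithms for parallel adaptive N-body simulation, {\em SIAM J. Sci. Comput.}, 19(2), 1998.

\bibitem[T12]{T12} J. A. Tropp, User-friendly tail bounds for sums of random matrices, {\em Found. Comput. Math.}, 12, 2012.

\bibitem[Y26]{Y26} A. Yesypenko, Quasi-optimal randomized recovery of $\mathcal H^2$ matrices, arXiv:2610.04574, 2026.

\bibitem[YBZ04]{YBZ04} L. Ying, G. Biros, D. Zorin, A kernel-independent adaptive fast multipole algorithm in two and three dimensions, {\em J. Comput. Phys.}, 196, 2004.

\bibitem[YLRB17]{YLRB17} C. D. Yu, J. Levitt, S. Reiz, G. Biros, Geometry-oblivious FMM for compressing dense SPD matrices, arXiv:1707.00164, 2017.

\end{thebibliography}

\end{document}
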